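\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\TP}{\mathcal{TP}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Classes of laws stable under marginalization and conditioning of vector-valued observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Classes of laws stable under marginalization and conditioning}
\institute{}
\maketitle

\begin{abstract}
We classify the families of probability laws on the powers of a Euclidean space that are stable under marginalization and repetition of coordinates, translations, independent products, Gaussian noise, conditioning on coordinates and their differences, weak limits, and powers of densities. They are exactly the families defined by inequalities on the log-density that come from \emph{mean-preserving contractions} between $L^2$ spaces. The marginalization theorems of Pr\'ekopa and of Karlin and Rinott correspond to two such contractions, the midpoint and sorting. For real observables, and with stability under dilations in place of powers, we show that the log-concave laws and the totally positive laws are the only two maximal proper families. We apply these results to Vigneaux's problem of finding the classes of laws that can serve for the information cohomology of the differential entropy.
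\end{abstract}

\section{Introduction}

Vigneaux \cite{Vigneaux} extended the information cohomology of Baudot and Bennequin \cite{BB} to vector-valued observables, in order to characterize the differential entropy and the dimension by the chain rule. To write this rule one needs a class of laws that is stable under marginalization and conditioning. His theorem assumes that a suitable class exists, and his Problem~1 asks for a description of all of them.

Such classes are hard to come by. The best known are the Gaussian laws, the log-concave laws \cite{Prekopa} and the totally positive laws \cite{KR}, and the stability of the last two under marginalization is in each case a basic inequality of probability theory. One would like to know whether these inequalities are isolated facts, and what the complete list is. We give the list for classes that are also stable under a few elementary operations (Definition~\ref{def:model}), under weak limits, and under powers of densities. Every such class is defined by inequalities of the form
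\[
\Ex\, V\bigl(T(x^1,\dots,x^q)\bigr)\le \frac1q\sum_{j=1}^q V(x^j),
\]
where $e^{-V}$ is a regularized density and $T$ is a random operation, applied coordinate by coordinate, that preserves means and contracts $L^2$ distances. Every set of such inequalities defines a class (Theorem~\ref{thm:main}). In the course of the proof we find that a closed cone of potentials, in the sense of Definition~\ref{def:cone}, is stable under integration of a variable if and only if it is stable under minimization over a variable.

The second result singles out the two classical examples. Take real observables, and replace stability under powers by stability under dilations. Then a class that contains one law that is not log-concave, and one that is not totally positive, contains every law (Theorem~\ref{thm:max}). Section~\ref{sec:entropy} draws the consequences for the entropy. We do not classify the classes that are unstable under powers, and our classes live in all dimensions at once, whereas \cite{Vigneaux} fixes an ambient space.

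Several ideas come from earlier work. That contractions give stable classes is proved by Borell's stochastic method \cite{Borell00}, as developed in \cite{Lehec,CEM}; for linear $T$ with finitely many outcomes, the inequality involved is a geometric forward-reverse Brascamp--Lieb inequality \cite[Cor.~1.17]{CL}. Our contribution is the converse, that there are no other classes. Its separation argument is modeled on the Galois correspondence between cost functions and weighted polymorphisms in discrete optimization \cite{CCCJZ,SV}, and on Hernandez's duality between Banach spaces and operators, see \cite{Salle}. Those theories concern minimization and not integration. The last step of Theorem~\ref{thm:max} is a real-variable analogue of a result of Bulatov et al.\ \cite{BDGJM} on functions of Boolean variables. Closures of classes of log-concave laws, without conditioning, were studied by Wojtaszczyk \cite{Woj}.

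\section{Some known results about marginals and entropy}\label{sec:known}

In \cite{Vigneaux}, a \emph{probability functor} assigns to each observable a set of laws, compatibly with marginalization. It is \emph{adapted} if it contains almost all conditional laws of its members. Problem~1 there concerns adapted functors on which the differential entropy $S$ is finite, and continuous in total variation among laws with the same affine support, and which contain all Gaussian mixtures. These requirements are incompatible. Indeed, the laws
\begin{equation}\label{eq:mixture}
(1-\tfrac1k)\,N(0,1)+\tfrac1k\,N(0,e^{2k^2})
\end{equation}
tend to $N(0,1)$ in total variation, while by concavity their entropy exceeds that of $N(0,1)$ by at least $k$. We therefore give up the mixtures, and look for all the classes that remain.

Let $\LC$ denote the log-concave laws, i.e.\ those with a log-concave density on their affine support. This class is weakly closed and stable under convolution \cite{Prekopa,Borell74}. If log-concave laws converge weakly to a law with a density, then their densities converge almost everywhere and are eventually bounded by a single function $Ae^{-B|x|}$, with $B>0$; see \cite[Prop.~2]{CS} and its proof. So they converge in total variation, and their entropies converge. The log-concave laws on $\R$ with mean $0$ and variance $1$ form a compact set.

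Let $\TP$ denote the \emph{totally positive} laws on the spaces $\R^n$. We define it as the weak closure of the laws with a bounded, continuous, positive density such that $f(x\wedge y)f(x\vee y)\ge f(x)f(y)$.

Finally, let $B$ be a standard Brownian motion in a Euclidean space and let $\tau>0$. A \emph{simple drift} is a process $u$ with finitely many values that, for some partition $0=s_0<\dots<s_L=\tau$, is constant on each $(s_l,s_{l+1}]$ and determined there by $B$ up to time $s_l$. If $F$ is continuous, bounded below, and $F(y)\le C(1+|y|^2)$, then
\begin{equation}\label{eq:BD}
-\log \Ex\, e^{-F(B_\tau)}=\inf_u\ \Ex\Bigl[F\Bigl(B_\tau+\int_0^\tau u_s\dd s\Bigr)+\frac12\int_0^\tau|u_s|^2\dd s\Bigr],
\end{equation}
the infimum being over simple drifts. This is the formula of Bou\'e--Dupuis \cite{BD} and Borell \cite{Borell00}. For unbounded $F$ as above and square-integrable drifts, it follows from \cite[Prop.~1 and Thm.~12]{Lehec} and the Gibbs variational principle. There one approximates $e^{-F}$, boundedly and pointwise, by smooth functions that are equal to a positive constant outside a compact set. Simple drifts suffice because they are dense in $L^2$ and $F$ grows at most quadratically.

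\section{Models, potentials, and contractions}

\subsection{Observables and their laws}

Fix a Euclidean space $E$, in which each observable takes its values.

\begin{definition}\label{def:model}
A \emph{model} $\cQ$ is a sequence of nonempty sets $\cQ_n$ of laws on $E^n$, $n\ge1$, such that the following laws belong to $\cQ$ whenever the law of $X=(X_1,\dots,X_n)$ does:
\begin{enumerate}
\item\label{ax:marg} the law of $X_\sigma+c=(X_{\sigma(1)},\dots,X_{\sigma(m)})+c$, for any map $\sigma:\{1,\dots,m\}\to\{1,\dots,n\}$ and any $c\in E^m$;
\item\label{ax:prod} the law of $(X,X')$, where $X'$ is independent of $X$ and has its law in $\cQ$;
\item\label{ax:noise} the law of $(X_1+Z,X_2,\dots,X_n)$, where $Z$ is an independent isotropic Gaussian vector;
\item\label{ax:cond} almost every conditional law of $X$ given $\pi(X)$, where $\pi$ is any linear map whose components have the form $x_i$ or $x_i-x_j$.
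\end{enumerate}
The model is \emph{closed} if each $\cQ_n$ is weakly closed. It is \emph{tempered} if, whenever it contains a law with a bounded, continuous, positive density $f$, it contains the law proportional to $f^\beta$ for each $\beta>0$ such that $f^\beta$ is integrable.
\end{definition}

Every model contains the Dirac masses, by axioms \ref{ax:cond} and \ref{ax:marg}, and hence the isotropic Gaussians.

A \emph{potential} is a continuous function $V:E^n\to\R$ that is bounded below. The \emph{reweighting} of a law $\rho$ by $V$ is the law $\rho^V$ proportional to $e^{-V}\rho$. We say that $V$ is a \emph{potential of} $\rho$ if $\rho$ has a density proportional to $e^{-V}$. Let $\gamma_\eps$ be the centered Gaussian law with covariance $\eps I$, and let $V_{\rho,\eps}$ be minus the logarithm of the density of $\rho*\gamma_\eps$. It is a real-analytic potential, with a lower bound that depends only on $\eps$ and the dimension. By a \emph{limit of potentials} we always mean a potential that is the pointwise limit of a sequence with a common lower bound.

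\begin{lemma}\label{lem:closure}
Let $\pi$ be linear, and let $\mathcal P$ be a weakly closed set of laws that is stable under reweighting by $\frac12|\pi(x)-y|^2$ for every $y$. Then $\mathcal P$ contains almost all conditional laws given $\pi$ of its members. The weak closure of a model is a model.
\end{lemma}

\begin{proof}
Let $X$ have its law in $\mathcal P$, and put $Y_k=\pi(X)+Z_k$ with independent standard Gaussian vectors $Z_k$. By Bayes' rule, the law of $X$ given $Y_1,\dots,Y_k$ is in $\mathcal P$. By martingale convergence, it tends weakly, almost surely, to the law of $X$ given all the $Y_k$. By the law of large numbers, the $Y_k$ generate the same $\sigma$-algebra as $\pi(X)$ and the $Z_k$, up to null sets. So the limit is the law of $X$ given $\pi(X)$.

Now let $\cQ$ be a model. Axioms \ref{ax:marg}--\ref{ax:noise} pass to its closure by continuity. Let $X$ have law $\rho\in\cQ_n$ and let $\pi$ be as in axiom \ref{ax:cond}. For each component $x_i$ or $x_i-x_j$ of $\pi$, append to $X$ a noisy copy of $X_i$, and condition on this copy or on its difference with $X_j$. This shows that the reweighting of $\rho$ by $\frac12|\pi(x)-y|^2$ is in $\cQ_n$ for Lebesgue-almost every $y$. This reweighting is weakly continuous in $(\rho,y)$, so the first assertion applies to the closure of $\cQ_n$. \qed
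\end{proof}

\subsection{The potentials of a closed model}

For a closed model $\cQ$, let $\cK_n(\cQ)$ be the set of potentials $V$ on $E^n$ such that $\rho^V\in\cQ_n$ for every $\rho\in\cQ_n$.

\begin{lemma}\label{lem:K}
Let $\cQ$ be a closed model and $\cK=\cK(\cQ)$.
\begin{enumerate}
\item\label{K:basic} $\cK$ is stable under sums, limits, and the \emph{substitutions} $V\mapsto V(x_\sigma+c)$. It contains the constants, $\lambda|x_1|^2$ and $\lambda|x_1-x_2|^2$ for $\lambda\ge0$.
\item\label{K:int} If $V\in\cK_{n+d}$ and $\nu\in\cQ_d$, then $-\log\int e^{-V(x,y)}\dd\nu(y)$ is in $\cK_n$.
\item\label{K:law} If $V$ is a potential of $\rho$, then $V\in\cK$ if and only if $\rho\in\cQ$. An arbitrary law $\rho$ is in $\cQ$ if and only if $V_{\rho,\eps}\in\cK$ for all $\eps>0$.
\item\label{K:cone} If $\cQ$ is tempered, then $\cK$ is stable under positive multiples.
\end{enumerate}
\end{lemma}

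\begin{proof}
Constants, sums and limits are immediate. Let $V$ be a potential of the law of $Y$, this law being in $\cQ_m$, and let $X$ be independent of $Y$ with law $\rho\in\cQ_n$. The vector $Y-X_\sigma$ has a positive density, and given $Y-X_\sigma=c$ the law of $X$ is the reweighting of $\rho$ by $V(x_\sigma+c)$. This law is in $\cQ_n$ for Lebesgue-almost every $c$, and so for every $c$ by continuity. Thus $V(x_\sigma+c)\in\cK_n$; in particular $V\in\cK_m$.

If $V$ is any element of $\cK$, then $V+\delta|x|^2$ is a potential of a law in $\cQ$, namely a reweighted Gaussian. Letting $\delta\to0$ gives stability under substitutions, and the remaining implication in the first sentence of \ref{K:law}. It also gives \ref{K:cone}, after raising the density to the power $\beta$. The second sentence of \ref{K:law} follows from axiom \ref{ax:noise} and closedness. The functions $\lambda|x_1|^2$ and $\lambda|x_1-x_2|^2+\delta|x_1|^2$ are potentials of $Z$ and $(Z,Z+Z')$ for suitable independent Gaussians, which completes \ref{K:basic}. For \ref{K:int}, reweight $\rho\otimes\nu$ by $V$ and marginalize. \qed
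\end{proof}

Since $\cK$ is stable under sums, a closed model always admits positive integer powers of densities. Only the fractional powers are an additional requirement.

\begin{definition}\label{def:cone}
A \emph{closed cone of potentials} is a sequence $\cK=(\cK_n)$ of convex cones of potentials on $E^n$ that is stable under limits and substitutions, and contains the constants, $|x_1|^2$ and $|x_1-x_2|^2$.
\end{definition}

\subsection{Contractions}\label{sec:contractions}

\begin{definition}
A \emph{contraction} of arity $q$ is a map $T:E^q\to L^2(\Omega;E)$, for some probability space $\Omega$, such that $T(0)=0$ and, for all $r,r'\in E^q$,
\[
\Ex\,T(r)=\frac1q\sum_{j=1}^q r_j,\qquad \Ex\,|T(r)-T(r')|^2\le\frac1q\sum_{j=1}^q|r_j-r_j'|^2 .
\]
For $x^1,\dots,x^q\in E^n$, let $T(x^1,\dots,x^q)$ be the random point of $E^n$ whose $i$-th coordinate is $T(x^1_i,\dots,x^q_i)$. A potential $V$ on $E^n$ \emph{obeys} $T$ if
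\begin{equation}\label{eq:obey}
\Ex\,V\bigl(T(x^1,\dots,x^q)\bigr)\le\frac1q\sum_{j=1}^qV(x^j)\qquad\text{for all }x^1,\dots,x^q\in E^n.
\end{equation}
\end{definition}

A contraction commutes with translations. Indeed, $T(r+(c,\dots,c))-T(r)$ has mean $c$ and second moment at most $|c|^2$, so it equals $c$ almost surely.

For a set $\cT$ of contractions, let $\cK(\cT)$ consist of the potentials that obey every member of $\cT$, and put
\[
\cQ(\cT)=\{\rho : V_{\rho,\eps}\in\cK(\cT)\text{ for all }\eps>0\}.
\]
Then $\cK(\cT)$ is a closed cone of potentials; for limits, use Fatou's lemma. Moreover, if $V(x,y)$ obeys $T$ and $\inf_yV(x,y)$ is a potential, then the latter obeys $T$. To see this, apply \eqref{eq:obey} to points $(x^j,y^j)$ where $y^j$ nearly attains the infimum.

\begin{example}\label{ex}
Let $E=\R$ and $q=2$, and write $m=(r_1+r_2)/2$, $d=(r_1-r_2)/2$. Then $T=m+\theta\varphi(d)$ is a contraction whenever $\varphi$ is $1$-Lipschitz, $\varphi(0)=0$, $\Ex\,\theta=0$ and $\Ex\,\theta^2\le1$.
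\begin{itemize}
\item For $\varphi=0$, \eqref{eq:obey} is convexity.
\item For a random sign $\theta$ and $\varphi(d)=|d|$, it is $V(x\wedge y)+V(x\vee y)\le V(x)+V(y)$.
\item For a random sign $\theta$ and $\varphi(d)=\operatorname{dist}(d,\mathbb Z)$, its restriction to integer points is $V(\lfloor\frac{x+y}2\rfloor)+V(\lceil\frac{x+y}2\rceil)\le V(x)+V(y)$, as in the discrete Pr\'ekopa--Leindler inequality of \cite{KL}.
\item Let $\kappa\ge4$ and $\varphi(d)=d$, and let $\theta$ take each value $\pm2$ with probability $1/(2\kappa)$ and be $0$ otherwise. Then \eqref{eq:obey} reads $\Delta_{2h}V\le\kappa\,\Delta_hV$, where $\Delta_hV(x)=V(x+h)+V(x-h)-2V(x)$.
\end{itemize}
The least $\kappa$ that works for $x^2+t\max(x,0)^2$ increases without bound from the value $4$ at $t=0$, and is continuous in $t\ge0$. So the last item already gives a continuum of distinct cones.
\end{example}

\section{Classification of tempered models}

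\subsection{A marginalization theorem for contractions}

For a potential $V$ on $E^n\times E^d$ and $\delta>0$, define two potentials on $E^n$:
\[
I_\delta V(x)=-\log\int e^{-V(x,y)-\delta|y|^2}\dd y,\qquad M_\delta V(x)=\min_y\ \bigl(V(x,y)+\delta|y|^2\bigr).
\]
We also use the envelopes $V_k(z)=\min_{z'}(V(z')+k|z-z'|^2)$. They are potentials of at most quadratic growth, they are bounded below by $\inf V$, and they increase to $V$ as $k\to\infty$.

\begin{proposition}\label{prop:prekopa}
If $V$ obeys a contraction $T$, so does $I_\delta V$.
\end{proposition}

\begin{proof}
The envelopes $V_k$ obey $T$, and $I_\delta V$ is the limit of the $I_\delta V_k$. So we may assume that $V$ grows at most quadratically. Up to a constant, $I_\delta V$ equals $W(x)=-\log\Ex_B\,e^{-V(x,B_\tau)}$, with $\tau=1/(2\delta)$. We take $B$ independent of $\Omega$.

Fix $x^1,\dots,x^q\in E^n$, and simple drifts $u^1,\dots,u^q$ on a common partition. Put
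\[
U^j_l=\int_0^{s_l}u^j_s\dd s,\qquad \hat U_l=T(U^1_l,\dots,U^q_l),\qquad v_s=\frac{\hat U_{l+1}-\hat U_l}{s_{l+1}-s_l}\quad(s_l<s\le s_{l+1}).
\]
Only finitely many values of $T$ are involved, and $U^j_{l+1}$ is determined at time $s_l$. So $v$ is a simple drift for each point of $\Omega$, and its integral is $\hat U_L$ because $T(0)=0$. The contraction property gives
\[
\Ex_\Omega|v_s|^2\le\frac1q\sum_j|u^j_s|^2 .
\]
Since $T$ commutes with translations, \eqref{eq:obey} gives, for every value of $B_\tau$,
\[
\Ex_\Omega\,V\bigl(T(x^1,\dots,x^q),B_\tau+\hat U_L\bigr)\le\frac1q\sum_jV(x^j,B_\tau+U^j_L).
\]
Apply \eqref{eq:BD} with the drift $v$ at each point of $\Omega$, and integrate over $\Omega$:
\[
\Ex_\Omega\,W\bigl(T(x^1,\dots,x^q)\bigr)\le\frac1q\sum_j\Ex_B\Bigl[V(x^j,B_\tau+U^j_L)+\frac12\int_0^\tau|u^j_s|^2\dd s\Bigr].
\]
By \eqref{eq:BD}, the infimum of the right side over the $u^j$ is $\frac1q\sum_jW(x^j)$. \qed
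\end{proof}

\begin{proposition}\label{prop:model}
For any set $\cT$ of contractions, $\cQ(\cT)$ is a closed tempered model. A law that has a potential $V$ belongs to it if and only if $V\in\cK(\cT)$.
\end{proposition}

\begin{proof}
Write $\cQ=\cQ(\cT)$ and $\cK=\cK(\cT)$. If $\rho_k\to\rho$ weakly, then $V_{\rho,\eps}$ is the limit of the $V_{\rho_k,\eps}$, so $\cQ$ is closed. If $G,V\in\cK$ and $e^{-V}$ is integrable, then letting $\delta\to0$ in Proposition~\ref{prop:prekopa} gives
\begin{equation}\label{eq:kernel}
-\log\int e^{-G(x,y)-V(y)}\dd y\ \in\ \cK .
\end{equation}
With $G=|x-y|^2/(2\eps)$, this shows that a law with a potential in $\cK$ is in $\cQ$. Conversely, if $\rho\in\cQ$ has density $e^{-V}$ for a potential $V$, then $V$ is the limit of the $V_{\rho,\eps}$ as $\eps\to0$, so $V\in\cK$. This proves the second assertion. It follows that $\cQ$ is tempered and contains the isotropic Gaussians.

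Axiom \ref{ax:prod} holds because potentials add. For axioms \ref{ax:marg} and \ref{ax:noise}, let $\rho\in\cQ_n$ and apply \eqref{eq:kernel} to $V=V_{\rho,\eps}$ and $G=\sum_k|x_k-y_{\sigma(k)}-c_k|^2/(2\eps_k)$, where all $\eps_k>0$. Then let $\eps$ and the appropriate $\eps_k$ tend to $0$, and use closedness. Finally, if $V\in\cK_n$ and $\rho\in\cQ_n$, then $(\rho*\gamma_\eps)^V$ has the potential $V_{\rho,\eps}+V\in\cK_n$, so its weak limit $\rho^V$ is in $\cQ_n$. Lemma~\ref{lem:closure} now gives axiom \ref{ax:cond}. \qed
\end{proof}

In particular, the first two items of Example~\ref{ex} define the models $\LC$ and $\TP$.

\subsection{Separation and main result}

It remains to produce, from a given class, enough contractions to define it.

\begin{proposition}\label{prop:sep}
Let $\cK$ be a closed cone of potentials that is stable under every $M_\delta$, and let $\cT$ be the set of contractions obeyed by all its members. Then $\cK=\cK(\cT)$.
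\end{proposition}

\begin{proof}
Let $W\in\cK_n(\cT)$; we must show that $W\in\cK_n$. Fix $x^1,\dots,x^q\in E^n$ and a number $R\ge\max_jW(x^j)$.

Let $\mathcal O$ be the set of all maps $t:E^q\to E$, and let $e_j\in\mathcal O$ be the $j$-th projection. Put $r^i=(x^1_i,\dots,x^q_i)\in E^q$ and $Pt=(t(r^1),\dots,t(r^n))\in E^n$, so that $Pe_j=x^j$. A \emph{cylinder function} on $\mathcal O$ is one of the form $t\mapsto g(t(s^1),\dots,t(s^m))$, with $s^1,\dots,s^m\in E^q$ and $g$ continuous. Those with $g\in\cK_m$ form a convex cone $\cK_{\mathcal O}$, because $\cK$ is stable under substitutions. For a bounded cylinder function $g$, define
\[
p(g)=\inf\Bigl\{\frac1q\sum_jV(e_j)\ :\ V\in\cK_{\mathcal O},\ V\ge g\text{ on }\mathcal O\Bigr\}.
\]
Then $\inf g\le p(g)\le\sup g$, and $p$ is sublinear. Let $g_0(t)=\min(W(Pt),R)$. By the Hahn--Banach theorem, there is a linear functional $\Lambda\le p$ on the bounded cylinder functions such that $\Lambda(g_0)=p(g_0)$.

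\emph{The functional $\Lambda$ comes from a contraction.} It is positive and $\Lambda(1)=1$, because $\Lambda(g)\le\sup g$ for all $g$. For every $V\in\cK_{\mathcal O}$ and every real $N$,
\begin{equation}\label{eq:trunc}
\Lambda(\min(V,N))\le\frac1q\sum_jV(e_j).
\end{equation}
Taking $V(t)=\sum_i|t(s^i)|^2$ shows that the restriction of $\Lambda$ to the functions of $t(s^1),\dots,t(s^m)$ is tight. This restriction is therefore integration against a probability measure. These measures are consistent, so by Kolmogorov's theorem they are the finite-dimensional laws of a process $T=(T(s))_{s\in E^q}$. Letting $N\to\infty$ in \eqref{eq:trunc}, we find that every member of $\cK$ satisfies \eqref{eq:obey} for this $T$. For $|x_1|^2$, this gives $T(s)\in L^2$ and $T(0)=0$. For $|x_1-x_2|^2$, it is the Lipschitz condition. For $|x_1-c|^2$, it says that $2c\cdot(\frac1q\sum_js_j-\Ex\,T(s))$ is bounded above as $c$ ranges over $E$, so $T$ preserves means. Thus $T\in\cT$.

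\emph{Approximation of $W$.} Since $W$ obeys $T$,
\[
p(g_0)=\Lambda(g_0)\le\Ex\,W\bigl(T(x^1,\dots,x^q)\bigr)\le\frac1q\sum_jW(x^j).
\]
So for each $\eta>0$ there is $V\in\cK_{\mathcal O}$ with $V\ge g_0$ and $\sum_jV(e_j)\le\sum_jW(x^j)+\eta$. As $V(e_j)\ge g_0(e_j)=W(x^j)$ for every $j$, we get $V(e_j)\le W(x^j)+\eta$ for every $j$.

The function $V$ depends only on the restriction of $t$ to a finite set $A\subset E^q$, which we take to contain the $r^i$. We regard it as a member of $\cK$ defined on $E^A$. Choose $\delta>0$ so that $\delta\sum_{s\in A}|s_j|^2\le\eta$ for all $j$. For $k\ge1$, the function
\[
U(x)=\min_{t\in E^A}\bigl(V(t)+k|x-Pt|^2+\delta|t|^2\bigr)
\]
belongs to $\cK_n$. Using $V\ge g_0$ for the lower bound and $t=e_j$ for the upper bound,
\[
\min(W_k(x),R)\ \le\ U(x)\ \le\ 2\eta+\min_j\bigl(W(x^j)+k|x-x^j|^2\bigr),
\]
where $W_k$ is the envelope of $W$. Now let $(x^j)$ be a dense sequence in $E^n$, keep $k$ fixed, and let $q\to\infty$, $R\to\infty$ and $\eta\to0$. Both bounds tend to $W_k(x)$, and $U\ge\inf W$ throughout. Hence $W_k\in\cK_n$, and $k\to\infty$ gives $W\in\cK_n$. \qed
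\end{proof}

\begin{theorem}\label{thm:main}
Let $E$ be a Euclidean space. For a closed cone of potentials $\cK$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cK$ is stable under the integrations $I_\delta$, $\delta>0$;
\item[(b)] $\cK$ is stable under the minimizations $M_\delta$, $\delta>0$;
\item[(c)] $\cK=\cK(\cT)$ for a set $\cT$ of contractions.
\end{enumerate}
The closed tempered models are exactly the classes $\cQ(\cT)$, where $\cT$ is a set of contractions.
\end{theorem}

\begin{proof}
Assume (a). For $\beta\ge1$, the potentials $\beta^{-1}I_{\beta\delta}(\beta V)$ belong to $\cK$ when $V$ does, and they have a common lower bound. By Laplace's principle they tend to $M_\delta V$ as $\beta\to\infty$. This gives (b). Proposition~\ref{prop:sep} shows that (b) implies (c), and Proposition~\ref{prop:prekopa} that (c) implies (a).

Each $\cQ(\cT)$ is a closed tempered model, by Proposition~\ref{prop:model}. Conversely, let $\cQ$ be such a model. By Lemma~\ref{lem:K}, $\cK(\cQ)$ is a closed cone of potentials, and it satisfies (a) by part \ref{K:int} with a Gaussian $\nu$. So $\cK(\cQ)=\cK(\cT)$ for some $\cT$, and part \ref{K:law} gives $\cQ=\cQ(\cT)$. \qed
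\end{proof}

The observables of \cite{Vigneaux} are linear maps. For $E=\R$, call a model \emph{linear} if it is stable under all linear maps $\R^n\to\R^m$. It is then stable under conditioning on any linear map, whose components can be appended as new coordinates.

\begin{corollary}\label{cor:linear}
The closed tempered linear models are exactly the classes $\cQ(\cT)$ in which every $T\in\cT$ is linear. They are thus defined by inequalities
\[
\Ex\,V\Bigl(\sum_j\theta_jx^j\Bigr)\le\frac1q\sum_jV(x^j),
\]
where $\theta$ is a random vector of $\R^q$, whose entries may be negative, such that $\sum_j\theta_j=1$, $\Ex\,\theta_j=1/q$ and $\Ex\,\theta\theta^{\top}\le I/q$.
\end{corollary}

\begin{proof}
A closed linear model $\cQ$ contains all Gaussian laws, so $(x_1+x_2-x_3)^2$ is in $\cK(\cQ)$. A contraction obeyed by this potential is additive, and so linear by continuity. Conversely, $|x-Ay|^2$ obeys every linear contraction, for any matrix $A$. Apply \eqref{eq:kernel} to $G=|x-Ay|^2/(2\eps)$ and $V=V_{\rho,\eps}$, and let $\eps\to0$, to see that $\cQ(\cT)$ contains the image under $A$ of each of its members $\rho$. \qed
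\end{proof}

\begin{problem}
Describe the closed models without assuming that they are tempered.
\end{problem}

\section{The maximal models}

In this section $E=\R$, the model $\cQ$ is closed but need not be tempered, and $\cK=\cK(\cQ)$. A \emph{two-point law} is a law on $\R$ whose support has exactly two points.

\begin{lemma}\label{lem:two}
If $\cQ\not\subset\LC$, then $\cQ_1$ contains a two-point law.
\end{lemma}

\begin{proof}
We first show that $\cQ_1\subset\LC$ implies $\cQ\subset\LC$. By Lemma~\ref{lem:K}, it suffices to prove that every $V\in\cK_n$ is convex. For $n=1$, this holds because $V+\delta x^2$ is a potential of a law in $\cQ_1$. Let $n>1$, and write the variable as $(x,y)\in\R\times\R^{n-1}$. Lemma~\ref{lem:K}(\ref{K:int}), with a Dirac mass, shows that $V(x,\cdot)\in\cK_{n-1}$; so this function is convex, by induction. For $\delta>0$ and $c\in\R^{n-1}$, the function
\[
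G(x)=\min_y\bigl(V(x,y)+\delta|y-c|^2\bigr)=\lim_{N\to\infty}-\frac1N\log\int e^{-NV(x,y)-N\delta|y-c|^2}\dd y
\]
is convex, being a pointwise limit of positive multiples of members of $\cK_1$. Given $(x_0,y_0)$, the convexity of $V(x_0,\cdot)$ lets us choose $c$ so that the minimum at $x_0$ is attained at $y_0$. A supporting line of $G$ at $x_0$ then gives an affine minorant of $V+\delta|y|^2$ that touches it at $(x_0,y_0)$. So $V+\delta|y|^2$ is convex for every $\delta>0$, and $V$ is convex.

We may thus take $\mu\in\cQ_1\setminus\LC$. For small $\eps,\delta>0$, the analytic function $u=V_{\mu,\eps}+\delta x^2$ is not convex. For some $\lambda$, the function $u-\lambda x$ has more than one global minimizer. Otherwise the minimizer would depend continuously on $\lambda$ and tend to $\pm\infty$ with it, and $u$ would have a supporting line at every point. The set $F$ of minimizers is compact, and so finite by analyticity. Fix $m\notin F$ between $\min F$ and $\max F$.

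For a positive integer $N$ and $s\in\R$, let $\rho_{N,s}$ be the law with potential $N(u-(\lambda+s)x)$. It is a Gaussian reweighted by $NV_{\mu,\eps}$, so it belongs to $\cQ_1$. For fixed $s>0$, all minimizers of $u-(\lambda+s)x$ are at least $\max F$, so $\rho_{N,s}(-\infty,m]\to0$ as $N\to\infty$. For fixed $s<0$, this mass tends to $1$. By continuity in $s$, there are $s_N\to0$ for which the mass equals $1/2$ for all large $N$. Outside any neighborhood of $F$, the function $u-\lambda x$ exceeds its minimum by at least a positive multiple of $1+x^2$. Hence the laws $\rho_{N,s_N}$ concentrate on $F$, and a limit point $\nu\in\cQ_1$ has finite support and at least two atoms. Reweight $\nu$ by $N(x-m')^2$, where $m'$ is the midpoint of two consecutive atoms, and let $N\to\infty$. \qed
\end{proof}

\begin{lemma}\label{lem:line}
If $\cQ_1$ contains two-point laws with arbitrarily distant atoms, then it contains every law on $\R$.
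\end{lemma}

\begin{proof}
Translating and reweighting by $(x-c)^2$, we obtain all two-point laws on $\{0,L\}$, for an unbounded set of values $L>0$. Let $a>0$ and $b\in\R$. Convolution with $\gamma_{L/a}$ gives a law with density proportional to $e^{-ax^2/(2L)}(1+e^{ax+b})$, whose potential is therefore in $\cK_1$. Reweight a Gaussian by finitely many of these potentials and let $L\to\infty$. By dominated convergence, $\cQ_1$ contains every law whose density is a Gaussian times a finite product of factors $1+e^{ax+b}$.

For $z_1<\dots<z_N$ and $\beta>0$, one such density is proportional to
\[
e^{-\beta(x-z_1)^2}\prod_{l<N}\Bigl(1+e^{\beta(x-z_l)^2-\beta(x-z_{l+1})^2}\Bigr).
\]
The ratio of this function to $\exp(-\beta\min_l(x-z_l)^2)$ lies in $[1,2^N]$, and tends to $1$ uniformly near each $z_l$ as $\beta\to\infty$. So the uniform law on $\{z_1,\dots,z_N\}$ is in $\cQ_1$. Such laws are weakly dense. \qed
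\end{proof}

\begin{lemma}\label{lem:all}
If $\cQ_1$ contains every law on $\R$ and $\cQ\not\subset\TP$, then $\cQ$ contains every law.
\end{lemma}

\begin{proof}
Some $V_{\rho,\eps}\in\cK$ violates the second inequality of Example~\ref{ex}, so one of its mixed second derivatives is positive at some point. Fixing the other variables and translating, we obtain $V\in\cK_2$ and $h>0$ such that
\[
J=V(0,0)+V(h,h)-V(0,h)-V(h,0)>0 .
\]
On $\{0,h\}^2$, the function $V(s,s')$ is $Jss'/h^2$ plus an affine function.

Let $z^1,\dots,z^N\in\R^n$ have nonnegative coordinates. On the finite set $A=\{0,h\}^N\times\prod_{k=1}^n\{z^1_k,\dots,z^N_k\}$, define
\[
H(s,x)=\Gamma\Bigl(\sum_l\frac{s_l}h-1\Bigr)^2+|x|^2+\sum_l\frac{s_l}h\bigl(|z^l|^2-2z^l\cdot x\bigr),
\]
where $\Gamma$ is a positive integer multiple of $J$. Up to a sum of functions of one variable, $H$ coincides on $A$ with
\[
\frac{2\Gamma}J\sum_{l<l'}V(s_l,s_{l'})+\sum_{k,l}\frac{z^l_k}h(x_k-s_l)^2,
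\]
which belongs to $\cK_{N+n}$. So for every positive integer $\beta$, the law on $A$ proportional to $e^{-\beta H}$ is in $\cQ$: it is a product of laws on $\R$, reweighted by a member of $\cK$.

If $s_l$ is the only nonzero entry of $s$, then $H=|x-z^l|^2$. For all other $s$, we have $H>0$ once $\Gamma$ is large. Letting $\beta\to\infty$ and marginalizing, we find $\frac1N\sum_l\delta_{z^l}$ in $\cQ_n$. The translates of these laws are weakly dense. \qed
\end{proof}

\begin{theorem}\label{thm:max}
Let $E=\R$, and let $\cQ$ be a closed model that is stable under the dilations $x\mapsto\lambda x$, $\lambda>0$. Then $\cQ\subset\LC$, or $\cQ\subset\TP$, or $\cQ$ contains every law. Among the proper closed models stable under dilations, $\LC$ and $\TP$ are thus the only maximal ones.
\end{theorem}

\begin{proof}
If $\cQ\not\subset\LC$, Lemma~\ref{lem:two} gives a two-point law. Its dilates satisfy the hypothesis of Lemma~\ref{lem:line}, and Lemma~\ref{lem:all} completes the alternative. The classes $\LC$ and $\TP$ are closed models by Proposition~\ref{prop:model}, and they are stable under dilations. Neither contains the other: a two-point law is in $\TP$ only, and a negatively correlated Gaussian is in $\LC$ only. \qed
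\end{proof}

\begin{problem}
Find the maximal proper closed models stable under dilations when $\dim E\ge2$.
\end{problem}

\section{Entropy and $1$-cocycles}\label{sec:entropy}

We return to the requirements of \cite{Vigneaux}, still with $E=\R$. The next statement needs neither closedness nor temperedness.

\begin{corollary}\label{cor:entropy}
Let $\cQ$ be a model stable under dilations, in which every law has a density of finite entropy on its affine support. The entropy is continuous in total variation, among the laws of $\cQ$ with any given affine support, if and only if $\cQ\subset\LC$.
\end{corollary}

\begin{proof}
Sufficiency was recalled in Section~\ref{sec:known}. If $\cQ\not\subset\LC$, then $\cQ_1$ is weakly dense, by Lemmas \ref{lem:closure}, \ref{lem:two} and \ref{lem:line}. The map $\nu\mapsto\nu*\gamma_1$ preserves $\cQ_1$, and is continuous from the weak topology to total variation. The function $\nu\mapsto S(\nu*\gamma_1)$ is weakly lower semicontinuous, since up to a constant it is the mutual information across a Gaussian channel. Each law \eqref{eq:mixture} has the form $\nu*\gamma_1$. Approximating these $\nu$ by members of $\cQ_1$, we get laws in $\cQ_1$ that tend to $\gamma_1$ in total variation and whose entropy tends to infinity. \qed
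\end{proof}

Corollaries \ref{cor:linear} and \ref{cor:entropy} answer the problem of \cite{Vigneaux} for closed tempered linear models, once the mixtures are given up. The solutions are the classes of log-concave laws that satisfy a set of inequalities as in Corollary~\ref{cor:linear}.

On each of these classes, the characterization sought in \cite{Vigneaux} holds, and no discrete observable is needed. We state the cocycle condition in coordinates, with invariance as a hypothesis. The proof uses the doubling argument of Lieb \cite{Lieb} and of Geng and Nair \cite{GN}.

\begin{proposition}
Let $\cQ\subset\LC$ be a closed linear model. For each $n$, let $\Phi_n$ be a real function on the laws of $\cQ_n$ that have a density on $\R^n$. Suppose that $\Phi_n$ is continuous in total variation, is invariant under affine bijections that preserve Lebesgue measure, and satisfies the chain rule
\[
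\Phi_{n+1}(X,Y)=\Phi_n(X)+\int\Phi_1(Y\mid X=x)\dd P_X(x).
\]
Then there are real constants $a,c$ such that $\Phi_n=aS+cn$ for all $n$.
\end{proposition}

\begin{proof}
Apply the map $(x,y)\mapsto(sx,y/s)$ to independent real variables $X$ and $Y$. The chain rule shows that $\chi(s)=\Phi_1(sX)-\Phi_1(X)$ does not depend on $X$. So $\chi$ is a continuous homomorphism from $\R^*$ to $\R$, and $\chi(s)=a\log|s|$ for some $a$. Put $\Psi_n=\Phi_n-aS-cn$, choosing $c$ so that $\Psi_1(\gamma_1)=0$. Then $\Psi$ satisfies the same hypotheses, and $\Psi_1$ is invariant under all affine bijections.

By compactness, $\Psi_1$ attains its maximum at a law of mean $0$ and variance $1$. Let $X,X'$ be independent with this law, and put $U=(X+X')/\sqrt2$ and $U'=(X-X')/\sqrt2$. Then
\[
2\max\Psi_1=\Psi_2(U,U')=\Psi_1(U)+\int\Psi_1(U'\mid U=u)\dd P_U(u),
\]
so the law of $U$ is also a maximizer. Iterating and using the central limit theorem, we get $\max\Psi_1=\Psi_1(\gamma_1)=0$. The same argument applies to the minimum, so $\Psi_1=0$. The chain rule gives $\Psi_n=0$ by induction. \qed
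\end{proof}

\end{document}
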